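# The Exact Minimax Rate for the Mode of a Multivariate Density with a Given Peak Index

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a density on $\mathbb R^d$ with peak index $\alpha$ and smoothness $\beta<1/\alpha$ near its mode $\theta$. Under the level set assumptions of Abraham, Biau and Cadre, we show that the minimax rate for estimating $\theta$ is $(\log n/n)^{\alpha\beta/(2\beta+d)}(\log n)^{-2\alpha}$. This rate is attained almost surely by a sample point, selected without knowledge of $\alpha$ or $\beta$. The same estimate remains optimal over a scale of weaker assumptions on the level sets.

*Index Terms* — Multivariate density, mode, peak index, minimax rate, adaptive estimation.

*AMS Classification*: 62G05, 62G20.

## 1 Introduction

Since Parzen [16], the mode of a density has usually been estimated by maximizing an estimate of the density itself. Chacón [5] surveys the subject and its applications. For regular peaks the attainable accuracy is well understood (Tsybakov [19], Klemelä [13]). Less is known when the density may oscillate near its maximum.

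Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$ with mode $\theta$. Abraham, Biau and Cadre [1] study the sample point $\theta_n$ at which a kernel estimate is largest. They assume that the set $\{f>f(\theta)-\varepsilon\}$ has diameter of order $\varepsilon^\alpha$ and volume of order $\varepsilon^{d\alpha}$, and that the bias at bandwidth $h$ is $\mathrm O(h^\beta)$, with $\alpha\beta\le1$. Their Theorem 2.2 states that, for a bandwidth depending on $\beta$,

$$\|\theta_n-\theta\|\le C\,\frac{(\log n)^{2/(2\beta+d)}}{n^{\alpha\beta/(2\beta+d)}}\tag{1.1}$$

with probability $1-\mathrm o(n^{-p})$ for every $p>0$.

Related results are due to Abraham, Biau and Cadre [2] and Herrmann and Ziegler [10] for kernel estimates, and to Dasgupta and Kpotufe [6] and Sinha and Tosh [18] for other density estimates. The sharp uniform bounds of Giné and Guillou [8] allow (1.1) to be replaced by the almost sure rate

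$$(\log n/n)^{\alpha\beta/(2\beta+d)}.\tag{1.2}$$

To our knowledge, this is the best rate available under the assumptions of [1] when $\alpha\beta<1$. Arias-Castro, Qiao and Zheng [3] obtained the minimax rate $n^{-\alpha/(2+\alpha d)}$ under the stronger shape condition $f(\theta)-f(x)\asymp\|x-\theta\|^{1/\alpha}$. Their exponent agrees with that of (1.1) when $\alpha\beta=1$. For $\alpha\beta<1$, a power of $n$ separates the two results.

Our purpose is to close this gap. We prove that, for $\alpha\beta<1$, the minimax rate under the assumptions of [1] is

$$\Big(\frac{\log n}{n}\Big)^{\alpha\beta/(2\beta+d)}\frac1{(\log n)^{2\alpha}}.\tag{1.3}$$

Thus the power of $n$ in (1.1) is optimal, and the logarithm belongs in the denominator. We attain (1.3) with a new estimate that uses none of the unknown parameters. We also weaken the volume assumption and find exactly what this costs.

Section 2 defines the estimate and states the results. Section 3 compares them with earlier work and credits the ideas we borrow. The proofs occupy Section 4, and the appendix checks that our assumptions cover those of [1].

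## 2 Main results

We write $\|\cdot\|$ for the Euclidean norm and $\lambda$ for Lebesgue measure. The kernel $K$ is a bounded measurable function with integral one that vanishes outside the ball of radius $a$ about the origin, and $K_h=h^{-d}K(\cdot/h)$. We call $K$ *standard* if, as in [1], it is a nonnegative and nonincreasing function of the norm.

For a density $f$ attaining its maximum at $\theta$, put

$$A(\varepsilon)=\{x:f(x)>f(\theta)-\varepsilon\},\qquad V=\{x:\|x-\theta\|<\delta_0\}.$$

Fix positive numbers $\alpha,\beta,B,L,l,c,\delta_0$, together with $\varepsilon_0\in(0,1)$ and $\gamma\in[0,1]$. The class $\mathcal F_\gamma$ consists of the densities with $f(\theta)\le B$ such that

**(H1)** $\operatorname{diam}A(\varepsilon)\le L\varepsilon^\alpha$ for $0<\varepsilon\le\varepsilon_0$;

**(H2)** $\lambda(A(\varepsilon))\ge l\,\varepsilon^{d\alpha}\exp\big(-(\log(1/\varepsilon))^\gamma\big)$ for $0<\varepsilon\le\varepsilon_0$;

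**(H3)** $\sup_V|K_h*f-f|\le ch^\beta$ for $0<h\le1$.

Condition (H1) makes $\theta$ unique. It also forces $f(\theta)\ge\varepsilon_0$, since otherwise $A(\varepsilon_0)=\mathbb R^d$. Every density covered by Theorem 2.2 of [1] belongs to a class $\mathcal F_0$ with the same $\alpha$ and $\beta$ (Proposition A.1). Positive values of $\gamma$ allow thinner level sets.

### 2.1 Definition of $\theta_n^*$

For $n\ge16$, set

$$m=\lfloor n/4\rfloor,\qquad t=\log n\,\log\log n,\qquad\mathcal H=\{2^{-j}:0\le j\le\log_2n\}.$$

Take four disjoint blocks $\mathcal X_0,\dots,\mathcal X_3$ of $m$ observations each. A *candidate* is a dyadic cube $r(v+[0,1)^d)$, with $r\in\mathcal H$ and $v\in\mathbb Z^d$, that contains a point of $\mathcal X_0$. For each candidate $Q$ and each *level* $u\in\{1/n,2/n,\dots,n\}$, we apply the following tests to the hypothesis that $f\le u$ on $Q$.

**The counting test.** It rejects if

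$$\#(\mathcal X_3\cap Q)>mu\lambda(Q)+\sqrt{2mu\lambda(Q)t}+t.$$

**The weighted tests.** Given $h\in\mathcal H$ and integers $1\le k\le D\le\log n$, put

$$\sigma=\sqrt{\frac{k}{mh^d}},\qquad M=2^{(2d+5)D},\qquad N=\frac{\lambda(Q)}{h^d}.$$

The triple $(h,k,D)$ is *admissible* if $M\ge t$, $mh^d\ge t$ and $N\ge M^{10}$. In that case $Q$ is the union of $N\le n$ dyadic cubes of side $h$, called its *cells*. There is one test for each admissible triple.

Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind, and define

$$R(y)=e^yU_{k-1}(e^y)=\sum_{j=1}^kb_je^{jy},\qquad K_{h,z}=K_h+\sum_{j=1}^Dz^j\big(K_{h/2^j}-K_{h/2^{j-1}}\big).$$

For $i=1,2$, consider the polynomial in $z$

$$\Phi_i(x,z)=\sum_{j=1}^kb_je^{-ju/\sigma}\prod_{X\in\mathcal X_i}\Big(1+\frac{jK_{h,z}(x-X)}{m\sigma}\Big).$$

Let $Z_i(x)$ be the sum of its coefficients of degree at most $D$, and let $Y_i(x)$ be the point of $[-M,M]$ nearest to $Z_i(x)$. For a cube $I$ and a function $w$, put

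$$S_I(w)=\frac1{\sigma\lambda(I)}\Big(\frac1m\sum_{X\in\mathcal X_3\cap I}w(X)-u\int_Iw\,\mathrm d\lambda\Big).$$

The test rejects if

$$S_Q(Y_1Y_2)\ge1\quad\text{and}\quad S_I(Y_1^2+Y_2^2)\ge-M^4\ \text{ for every cell }I\text{ of }Q.\tag{2.1}$$

**The selection rule.** The *score* $\hat u(Q)$ is the highest level at which some test rejects, or $0$ if there is none. For $r\in\mathcal H$, let $Q_r$ have the highest score among the candidates of side at most $r$, ties being broken by a fixed rule. Let $x_r$ be the first point of $\mathcal X_0$ in $Q_r$. Finally, set

$$\hat r=\min\big\{r\in\mathcal H:\|x_r-x_s\|\le4\sqrt d\,s\text{ for all }s\in\mathcal H,\ s\ge r\big\},\qquad\theta_n^*=x_{\hat r}.$$

The estimate $\theta_n^*$ is a sample point, and it depends only on the data and on $K$.

### 2.2 Rate of convergence of $\theta_n^*$

Define

$$\psi_n=\Big(\frac{\log n}{n}\Big)^{\alpha\beta/(2\beta+d)}(\log n)^{-2\alpha(1-\gamma)}.$$

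**Theorem 2.1** *Let $\alpha\beta<1$ and $0\le\gamma<1$. There is a constant $C$, depending only on $d$, $K$ and the parameters of $\mathcal F_\gamma$, such that for every $p>0$,*

$$\sup_{f\in\mathcal F_\gamma}\mathbf P\big(\|\theta_n^*-\theta\|>C\psi_n\big)=\mathrm o(n^{-p}).$$

Proposition A.1 and the Borel–Cantelli lemma give the following consequence.

**Corollary 2.1** *If the hypotheses of Theorem 2.2 of [1] hold with $\alpha\beta<1$, then a.s.*

$$\|\theta_n^*-\theta\|=\mathrm O\Big(n^{-\alpha\beta/(2\beta+d)}(\log n)^{-\alpha(3\beta+2d)/(2\beta+d)}\Big).$$

The counting test takes care of the boundary cases $\alpha\beta=1$ and $\gamma=1$.

**Proposition 2.1** *Let $f$ satisfy (H1), and let $0<\beta'\le1/\alpha$. Suppose that for every small $s>0$ there is a ball of radius $s$ on which the average of $f(\theta)-f$ is at most $c's^{\beta'}$, with $c'$ fixed. Then there is a constant $C$ such that for every $p>0$,*

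$$\mathbf P\Big(\|\theta_n^*-\theta\|>C\Big(\frac{\log n\log\log n}{n}\Big)^{\alpha\beta'/(2\beta'+d)}\Big)=\mathrm o(n^{-p}).$$

A standard kernel is bounded below by a positive constant near the origin. For such a kernel, (H3) at the point $\theta$ gives the hypothesis with $\beta'=\beta$. Hence $\theta_n^*$ improves on (1.1) throughout the range $\alpha\beta\le1$, even with no volume condition.

### 2.3 Optimality of the rate

**Theorem 2.2** *Let $\alpha\beta<1$ and $0\le\gamma\le1$, and assume that the moments of $K$ of orders $1,\dots,\lceil\beta\rceil-1$ vanish. If $B,L,c$ are large enough and $l,\varepsilon_0$ are small enough, there is $c_0>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\ \sup_{f\in\mathcal F_\gamma}\mathbf P\big(\|\tilde\theta_n-\theta\|\ge c_0\psi_n\big)\ge\frac13,$$

*where the infimum is over all estimates.*

Every standard kernel meets the moment condition when $\beta\le2$. The densities in the proof are Hölder of order $\beta$ on all of $\mathbb R^d$, so replacing (H3) by a global Hölder condition does not change the rate.

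## 3 Discussion

As an example, take a Lipschitz density on the line with peak index $1/2$, and $\gamma=0$. The bound (1.1) is $n^{-1/6}(\log n)^{2/3}$, and (1.2) is $n^{-1/6}(\log n)^{1/6}$. The minimax rate is $n^{-1/6}(\log n)^{-5/6}$. By Theorem 2.2, the rate $n^{-1/5}$ of [3] does not extend to this class. For the regular peaks of [3], Proposition 2.1 applies with $\beta'=1/\alpha$ and recovers their rate up to a logarithmic factor.

In [1], the volume condition serves only to place an observation near $\theta$. Theorems 2.1 and 2.2 show that it is worth exactly a factor $(\log n)^{2\alpha}$. The gain decreases with $\gamma$, and at $\gamma=1$ no estimate improves on (1.2).

Several ingredients come from earlier work.

- Polynomial approximation and moment matching for nonsmooth functionals go back to Lepski, Nemirovski and Spokoiny [15]. See also Juditsky and Nemirovski [11] on tests of positivity.
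- The closest method is that of Carpentier, Delattre, Roquain and Verzelen [4]. They estimate the smallest mean in a Gaussian sequence by inverting tests built from a Chebyshev polynomial composed with an exponential, and they match moments for the lower bound. We borrow both ideas.
- Bounding an extremum by an average against squared polynomials is due to Lasserre [14]. Its accuracy $k^{-2}$ in degree $k$ was established by de Klerk and Laurent [7].
- Treating products from different resolution levels separately appears, for a cubic functional, in Kerkyacharian and Picard [12].
- The choice of $\hat r$ is a form of Lepski's method, used for peak location by Klemelä [13] and by Shiotani, Hayashi and Koike [17].

Two further steps are needed here. First, heuristically, applying [4] to a single histogram would give $(n\log^3n)^{-\alpha\beta/(2\beta+d)}$, which is slower than (1.3). Han, Jiao and Mukherjee [9] discuss a similar logarithmic gap for norms on Hölder classes. Truncating in the variable $z$ avoids this loss: it makes the bias exponentially small in $D$, while the variance grows only exponentially in $D$. Second, the weight $Y_1Y_2$ has nonnegative expectation for every $f$. All the tests are therefore valid without smoothness, which is why adaptation costs nothing.

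The results have some limits. Optimality is meant in the minimax sense, and we do not claim that the original estimate $\theta_n$ attains (1.3). Moreover, admissible triples exist only for very large $n$, so $\theta_n^*$ is not offered as a practical replacement for $\theta_n$.

## 4 Proofs

The letters $C,C',c_1,c_2,\dots$ denote positive constants that depend only on $d$, $K$ and the fixed parameters, and $C$ may change from line to line. We take $n$ larger than a threshold of the same kind.

We use two classical facts about a Poisson process $\Pi$ with finite intensity measure $\Lambda$. For bounded measurable complex $\phi$,

$$\mathbf E\prod_{X\in\Pi}(1+\phi(X))=\exp\int\phi\,\mathrm d\Lambda.\tag{4.1}$$

If $w$ is real, $|w|\le W$ and $w$ vanishes off $I$, Bernstein's inequality gives, for either sign,

$$\mathbf P\Big(\pm\Big(\sum_{X\in\Pi}w(X)-\int w\,\mathrm d\Lambda\Big)>W\big(\sqrt{2\Lambda(I)t}+t\big)\Big)\le e^{-t}.\tag{4.2}$$

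### 4.1 Proof of Theorem 2.1

Call an event *negligible* if its probability is at most $n^Ce^{-t}$. This is $\mathrm o(n^{-p})$ for every $p$, and a union of polynomially many negligible events is negligible.

We may assume that $\mathcal X_1,\mathcal X_2,\mathcal X_3$ are Poisson processes with intensity $mf$, independent of each other and of $\mathcal X_0$. Indeed, the original model is recovered by conditioning each of them to have $m$ points, an event of probability at least $(e\sqrt m)^{-3}$.

We need five lemmas. In the first four, we fix a density $f\le B$, a dyadic cube $Q$ with side in $\mathcal H$, a level $u$ and, for a weighted test, an admissible triple. We write

$$y(x)=\frac{f(x)-u}{\sigma},\qquad\langle w\rangle_I=\frac1{\lambda(I)}\int_Iw\,\mathrm d\lambda.$$

**Lemma 4.1** *(i) Outside a negligible event, $|S_Q(Y_1Y_2)-\langle Y_1Y_2y\rangle_Q|\le1/2$ and, for every cell $I$,*

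$$\big|S_I(Y_1^2+Y_2^2)-\langle(Y_1^2+Y_2^2)y\rangle_I\big|\le M^3.$$

*(ii) For each cell $I$, let $W_I$ be a function of the points of $\mathcal X_1$ and $\mathcal X_2$ within distance $ah$ of $I$, with $|W_I|\le2M^4$. Then the event $|N^{-1}\sum_I(W_I-\mathbf EW_I)|\ge1/2$ is negligible.*

**Proof of Lemma 4.1** (i) Condition on $\mathcal X_1$ and $\mathcal X_2$. Let $I$ be a cube of volume $N'h^d$ with $N'\ge1$, and let $|w|\le W$. Since $\sigma\ge(mh^d)^{-1/2}$ and $mh^d\ge t$, (4.2) gives

$$|S_I(w)-\langle wy\rangle_I|\le(1+\sqrt{2B})\,W\sqrt{t/N'}$$

with probability at least $1-2e^{-t}$. Apply this to $Q$ with $W=M^2$ and $N'\ge M^{10}$, and to each cell with $W=2M^2$ and $N'=1$. The claim follows because $M\ge t\to\infty$.

(ii) Sort the cells into $J=(\lceil2a\rceil+2)^d$ classes, according to their integer coordinates modulo $\lceil2a\rceil+2$. Cells of one class are more than $2ah$ apart, so the corresponding $W_I$ are independent. Hoeffding's inequality, applied to each class with deviation $N/(2J)$, bounds the probability by

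$$2J\exp\big(-N/(32J^2M^8)\big)\le2J\exp\big(-t^2/(32J^2)\big).\qquad\blacksquare$$

**Lemma 4.2** *If $f\le u$ on $Q$, rejection by any given test is a negligible event.*

**Proof of Lemma 4.2** For the counting test this follows from (4.2). For a weighted test, let $\chi_{i,I}$ be the indicator of the event $\langle Y_i^2|y|\rangle_I\le2M^4$, and put

$$W_I=\chi_{1,I}\,\chi_{2,I}\,\langle Y_1Y_2y\rangle_I.$$

By the Cauchy–Schwarz inequality, $|W_I|\le2M^4$. The two processes are independent with the same law, and $y\le0$ on $Q$. Therefore

$$\mathbf EW_I=\big\langle(\mathbf E[\chi_{1,I}Y_1])^2\,y\big\rangle_I\le0.$$

Suppose that (2.1) and the bounds of Lemma 4.1(i) hold. Then $\langle(Y_1^2+Y_2^2)|y|\rangle_I\le M^4+M^3$ for every cell, so all the $\chi_{i,I}$ equal one. It follows that $N^{-1}\sum_IW_I=\langle Y_1Y_2y\rangle_Q\ge1/2$, which is a negligible event by Lemma 4.1(ii). ■

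The next lemma is the only one that uses smoothness.

**Lemma 4.3** *Assume (H3). There is a constant $\Gamma\ge1$ with the following property. If $D\ge\Gamma k$, $h^\beta\le\sigma$, $x\in V$ and $y=y(x)\le1$, then*

$$\mathbf EY_i(x)^2\le Me^{2y}\qquad\text{and}\qquad y\,\big(\mathbf EY_i(x)\big)^2\ge\tfrac12T_k(e^y)^2-1.$$

**Proof of Lemma 4.3** We drop $i$ and $x$ from the notation. The recurrence $U_{j+1}(v)=2vU_j(v)-U_{j-1}(v)$ gives $\sum_j|b_j|\le3^k$. Since $y\le1$, we also have $e^{jy}\le e^{k+y}$ for $1\le j\le k$.

Consider the series

$$G(z)=K_h*f(x)+\sum_{j\ge1}z^j\big(K_{h/2^j}-K_{h/2^{j-1}}\big)*f(x)$$

and its partial sum $G_D(z)=K_{h,z}*f(x)$. By (H3), the coefficient of $z^j$, $j\ge1$, has modulus at most $c(1+2^\beta)2^{-j\beta}\sigma$. Hence $G$ is analytic on $|z|<2^\beta$, $G(1)=f(x)$, and

$$|G(z)-f(x)|\le C\sigma,\quad|G_D(z)-f(x)|\le C\sigma\qquad\text{for }|z|\le2^{\beta/2}.\tag{4.3}$$

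*Second moment.* Let $|z|=2^{-d-1}$. Then $|K_{h,z}|\le3h^{-d}\sup|K|$, and $K_{h,z}$ vanishes outside the ball of radius $ah$. Thus $|K_{h,z}|^2*f(x)\le Ch^{-d}$. By (4.1), (4.3) and the identity $m\sigma^2h^d=k$, for $1\le j\le k$,

$$\begin{aligned}
\mathbf E\Big|e^{-ju/\sigma}\prod_X\Big(1+\frac{jK_{h,z}(x-X)}{m\sigma}\Big)\Big|^2
&=\exp\Big(\frac{2j(\operatorname{Re}G_D(z)-u)}\sigma+\frac{j^2}{m\sigma^2}\,|K_{h,z}|^2*f(x)\Big)\\
&\le e^{Ck+2y}.
\end{aligned}$$

So $(\mathbf E|\Phi(z)|^2)^{1/2}\le e^{Ck+y}$ on this circle. By Cauchy's formula and Minkowski's inequality, the coefficient of $z^j$ in $\Phi$ has $L^2$ norm at most $2^{(d+1)j}e^{Ck+y}$. Summing over $j\le D$ and taking $\Gamma$ large, we obtain

$$\mathbf EZ^2\le2^{(2d+4)D}e^{2y}=2^{-D}Me^{2y}.\tag{4.4}$$

As $|Y|\le|Z|$, the first assertion follows.

*Mean.* By (4.1), $\mathbf E\Phi(z)=R((G_D(z)-u)/\sigma)$. This function has the same Taylor coefficients up to order $D$ as

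$$\Psi(z)=R\big((G(z)-u)/\sigma\big).$$

The second moment bound lets us exchange the expectation with Cauchy's integral. Hence $\mathbf EZ$ is the sum of the coefficients of $\Psi$ of order at most $D$.

Now $\Psi(1)=R(y)$, and (4.3) gives $|\Psi|\le e^{Ck+y}$ on $|z|=2^{\beta/2}$. Cauchy's estimates on this larger circle yield

$$|\mathbf EZ-R(y)|\le e^{Ck+y}\sum_{j>D}2^{-j\beta/2}.$$

Moreover $|Y-Z|\le Z^2/M$, so $|\mathbf EY-\mathbf EZ|\le2^{-D}e^{1+y}$ by (4.4). Enlarging $\Gamma$, we get $|\mathbf EY-R(y)|\le1000^{-k}e^y$. Since $|R(y)|\le9^ke^y$ and $|y|e^{2y}\le e^2$,

$$\big|y(\mathbf EY)^2-yR(y)^2\big|\le3e^2(9/1000)^k\le1/2.\tag{4.5}$$

*Conclusion.* The identity $(v^2-1)U_{k-1}(v)^2=T_k(v)^2-1$ gives, for $y\ne0$,

$$2yR(y)^2=\frac{2y}{1-e^{-2y}}\big(T_k(e^y)^2-1\big)\ge T_k(e^y)^2-1.$$

Indeed, for $y>0$ the fraction exceeds $1$ and the bracket is nonnegative, while for $y<0$ the fraction lies in $(0,1)$ and the bracket is nonpositive. At $y=0$ both sides of the inequality vanish. Combining it with (4.5) proves the second assertion. ■

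**Lemma 4.4** *Assume (H3), $D\ge\Gamma k$, $h^\beta\le\sigma$, $Q\subset V$ and $y\le1$ on $Q$. If*

$$\big\langle T_k(e^y)^2\,\mathbf 1_{\{y\ge0\}}\big\rangle_Q\ge7,$$

*then the weighted test rejects, outside a negligible event.*

**Proof of Lemma 4.4** Put

$$W=h^{-d}\int_{Q\cap\{y<-M\}}(Y_1^2+Y_2^2)\,|y|\,\mathrm d\lambda,\qquad W_I=\big\langle Y_1Y_2y\,\mathbf 1_{\{y\ge-M\}}\big\rangle_I.$$

The first part of Lemma 4.3 gives $\mathbf EW\le2NM^2e^{-2M}\le2ne^{-t}$, so the event $W>1$ is negligible. Next, $|W_I|\le M^3$. By independence and the second part of Lemma 4.3, $N^{-1}\sum_I\mathbf EW_I\ge7/2-1$.

Lemma 4.1 now shows that, outside a negligible event,

$$S_Q(Y_1Y_2)\ge\frac1N\sum_IW_I-\frac W{2N}-\frac12\ge2-\frac12-\frac12=1$$

and, for every cell,

$$S_I(Y_1^2+Y_2^2)\ge-2M^3-W-M^3\ge-M^4.\qquad\blacksquare$$

**Lemma 4.5** *Suppose that every candidate $Q$ with $\hat u(Q)>0$ contains a point where $f>\hat u(Q)$. Suppose also that some candidate of side $r$ has score at least $f(\theta)-\eta$, where $0<\eta<\varepsilon_0$ and $L\eta^\alpha\le1$. Then, under (H1),*

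$$\|\theta_n^*-\theta\|\le12\sqrt d\,\max(r,L\eta^\alpha).$$

**Proof of Lemma 4.5** Let $\rho$ be the smallest element of $\mathcal H$ with $\rho\ge\max(r,L\eta^\alpha)$. It is at most twice this maximum. For $s\in\mathcal H$ with $s\ge\rho$, the cube $Q_s$ has score at least $f(\theta)-\eta>0$, and therefore meets $A(\eta)$. Hence

$$\|x_s-\theta\|\le\sqrt d\,s+L\eta^\alpha\le2\sqrt d\,s.$$

It follows that $\|x_\rho-x_s\|\le4\sqrt d\,s$ for all such $s$, so $\hat r\le\rho$. The definition of $\hat r$ then gives $\|x_{\hat r}-x_\rho\|\le4\sqrt d\,\rho$, and $\|\theta_n^*-\theta\|\le6\sqrt d\,\rho$. ■

**Proof of Theorem 2.1** Given $\mathcal X_0$, only polynomially many tests are performed. By Lemma 4.2, the first hypothesis of Lemma 4.5 holds outside a negligible event. It remains to find a small candidate with a high score.

*Parameters.* Put $\zeta=(1-\alpha\beta)/(2\beta+d)>0$. Take $D=\lfloor\kappa\log n\rfloor$, with $\kappa\in(0,1)$ so small that $M^{10}\le n^{\zeta/2}$, and take $k=\lfloor D/\Gamma\rfloor$. Let $h$ be the largest element of $\mathcal H$ with $h^{2\beta+d}\le k/m$. Then

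$$k\asymp\log n,\qquad h^\beta\le\sigma,\qquad\sigma\asymp h^\beta\asymp(\log n/n)^{\beta/(2\beta+d)}.$$

Set $\varepsilon=\sigma(\log n)^{2\gamma}/k^2$, so that $\varepsilon^\alpha\asymp\psi_n$ and $1/n\le\varepsilon\le\varepsilon_0/2$. Choose $r\in\mathcal H$ with $L\varepsilon^\alpha<r\le2L\varepsilon^\alpha$. Then $N=(r/h)^d=n^{d\zeta+\mathrm o(1)}$. Both $M$ and $mh^d$ grow like positive powers of $n$, so $(h,k,D)$ is admissible for cubes of side $r$.

*The cube.* By (H1), $A(\varepsilon)$ meets at most $2^d$ dyadic cubes of side $r$. By (H2), one of them, say $Q$, satisfies

$$\frac{\lambda(Q\cap A(\varepsilon))}{\lambda(Q)}\ge\omega:=\frac l{(4L)^d}\,e^{-(\log n)^\gamma}.$$

It lies in $V$ because $r\to0$. Since $\gamma<1$, we have $\omega N\to\infty$, and so $m\int_Qf\ge\omega Nt\varepsilon_0/2\ge t$. Thus $Q$ is a candidate with probability at least $1-e^{-t}$.

*The level.* Fix a constant $H>0$ such that $\omega\exp\big(2\sqrt{2H}(\log n)^\gamma\big)\ge28$ for all $n\ge16$. Choose a level $u$ with

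$$f(\theta)-(H+2)\varepsilon\le u\le f(\theta)-(H+1)\varepsilon.$$

Then $y\le(H+2)(\log n)^{2\gamma}/k^2\le1$ everywhere, and $y\ge H(\log n)^{2\gamma}/k^2$ on $A(\varepsilon)$. For $y\ge0$ we have $e^y\ge\cosh\sqrt{2y}$, whence $T_k(e^y)\ge\cosh(k\sqrt{2y})$. On $A(\varepsilon)$ this gives

$$T_k(e^y)^2\ge\tfrac14\exp\big(2\sqrt{2H}(\log n)^\gamma\big)\ge7/\omega.$$

By Lemma 4.4, $\hat u(Q)\ge u$ outside a negligible event. Lemma 4.5, with $\eta=(H+2)\varepsilon$, completes the proof. ■

### 4.2 Proof of Proposition 2.1

We keep the Poisson model of Section 4.1, with $B=f(\theta)$. Choose $r\in\mathcal H$ with $r\asymp(t/n)^{1/(2\beta'+d)}$. Every ball of radius $2\sqrt d\,r$ contains a dyadic cube of side $r$. As $f(\theta)-f\ge0$, there is such a cube $Q$ with $\langle f\rangle_Q\ge f(\theta)-Cr^{\beta'}$. Since $mr^d/t\to\infty$, it is a candidate outside a negligible event.

By (4.2), outside a negligible event the counting test rejects at every level

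$$u<\langle f\rangle_Q-2\sqrt{\frac{2Bt}{mr^d}}-\frac{2t}{mr^d}.$$

The last two terms and the spacing $1/n$ of the levels are $\mathrm O(r^{\beta'})$. Hence $\hat u(Q)\ge f(\theta)-C'r^{\beta'}$. Lemmas 4.2 and 4.5 give $\|\theta_n^*-\theta\|\le C\max(r,r^{\alpha\beta'})=Cr^{\alpha\beta'}$ outside a negligible event. ■

### 4.3 Proof of Theorem 2.2

We first construct distributions with equal moments and different upper endpoints.

**Lemma 4.6** *Let $k\ge1$ and $0<\tau\le1$. There exist $\omega\ge e^{-2k\sqrt\tau}$ and probability measures $\nu_s$, $0\le s\le\tau$, with the same first $k$ moments, such that $\nu_s$ is carried by $[-1,0]\cup\{s\}$ and $\nu_s(\{s\})\ge\omega$.*

**Proof of Lemma 4.6** Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials of the nodes $y_i=(\cos(i\pi/k)-1)/2$. On $(0,\infty)$, $\ell_i$ has sign $(-1)^i$ and increasing modulus. Since $T_k(1+2y_i)=(-1)^i$ and $1+2\tau\le\cosh(2\sqrt\tau)$,

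$$\frac1\omega:=\sum_i|\ell_i(\tau)|=T_k(1+2\tau)\le e^{2k\sqrt\tau}.$$

The measure

$$\nu_s=\omega\Big(\delta_s+\sum_i\big(|\ell_i(\tau)|-\ell_i(s)\big)\delta_{y_i}\Big)$$

is nonnegative. For any polynomial $P$ of degree at most $k$, we have $\int P\,\mathrm d\nu_s=\omega\sum_i|\ell_i(\tau)|P(y_i)$. This does not depend on $s$, and it equals $1$ when $P=1$. ■

**Proof of Theorem 2.2** Put $q=1/\alpha>\beta$, $\zeta=(1-\alpha\beta)/(2\beta+d)$ and $I_0=\int e^{-\|x\|^q}\mathrm dx$. Fix $\kappa\in(0,1)$ such that

$$4\kappa<\frac\beta{2\beta+d},\qquad\frac{2\kappa^2}{I_0}\le e^{-2},\qquad2\kappa+\frac{10\kappa^2}{I_0}<\frac\zeta2.\tag{4.6}$$

In this proof we set

$$k=\lceil4\log n\rceil,\quad h=(k/n)^{1/(2\beta+d)},\quad\sigma=\kappa h^\beta,\quad\tau=\frac{\kappa^2(\log n)^{2\gamma}}{k^2},\quad\varepsilon=\sigma\tau,\quad r=\varepsilon^\alpha.$$

Then $r\asymp\psi_n$ and $r/h=n^{\zeta+\mathrm o(1)}$. Lemma 4.6 applies with $\omega\ge\exp(-2\kappa(\log n)^\gamma)$.

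*Step 1: random densities.* Let $\varphi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on $[-1/4,1/4]^d$ and supported in $(-1/2,1/2)^d$. The function

$$g(x)=\exp\Big(-\Big(1-\varphi\Big(\frac x{16r}\Big)\Big)\|x\|^q\Big)$$

equals $1$ on $[-4r,4r]^d$ and $e^{-\|x\|^q}$ outside $[-8r,8r]^d$. Let

$$\mathcal G=h\mathbb Z^d\cap[-3r,3r]^d,\qquad\mathcal G_+=\mathcal G\cap[r,2r]^d,\qquad\mathcal G_-=-\mathcal G_+.$$

To each $v\in\mathcal G$ attach the cell $v+[-h/2,h/2)^d$ and the bump $\varphi_v=\varphi((\cdot-v)/h)$.

Given $\theta\in\mathcal G_+\cup\mathcal G_-$, draw independent variables $\xi_v\sim\nu_{\tau_v}$ for $v\in\mathcal G\setminus\{\theta\}$, where $\tau_v=(\varepsilon-\|v-\theta\|^q)_+/\sigma$. Define

$$F(x)=g(x)+\big(\varepsilon-\|x-\theta\|^q\big)\varphi_\theta(x)+\sigma\sum_{v\ne\theta}\xi_v\varphi_v(x),\qquad f=F\Big/\!\int F.$$

Then $0<F\le2$ and $\int F\to I_0$, uniformly in $\theta$ and $\xi$.

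*Step 2: conditions (H3) and (H1).* Let $C^\beta$ be the space of functions with bounded derivatives up to order $\lceil\beta\rceil-1$, those of highest order being Hölder with exponent $\beta-\lceil\beta\rceil+1$. Since $q>\beta$, it contains $e^{-\|x\|^q}$ and $\tilde\varphi(x)=\|x\|^q\varphi(x)$. We have

$$g(x)=e^{-\|x\|^q}\exp\Big((16r)^q\tilde\varphi\Big(\frac x{16r}\Big)\Big),\qquad\|x-\theta\|^q\varphi_\theta(x)=h^q\tilde\varphi\Big(\frac{x-\theta}h\Big),$$

so these two functions are bounded in $C^\beta$. The bumps $\varphi_v$ have disjoint supports and coefficients of modulus at most $h^\beta$. Hence $f$ is bounded in $C^\beta$, uniformly in $n$, $\theta$ and $\xi$. Taylor's formula and the moment condition on $K$ give (H3).

Let $\Delta=F(\theta)-F=1+\varepsilon-F$. It satisfies the following bounds.

- On the cell of $\theta$, $\Delta(x)\ge\|x-\theta\|^q$.
- On the cell of $v\ne\theta$, $\Delta(x)\ge\min(r^q,\|v-\theta\|^q)$. Here $\|v-\theta\|\le5\sqrt d\,r$ and $\|x-\theta\|\le(1+\sqrt d)\|v-\theta\|$.
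- Outside the cells, $\Delta(x)=r^q+1-g(x)$.

In all cases $\Delta(x)\ge c_1\min(1,\|x-\theta\|^q)$. So $\theta$ is the mode of $f$, and (H1) holds for $L$ large and $\varepsilon_0$ small.

*Step 3: condition (H2).* Call $v$ *good* if $v=\theta$ or $\xi_v=\tau_v$. Let $E$ be the event that, for every integer $0\le i\le r/h$, a fraction at least $\omega^2/80$ of the $N_i=(2i+1)^d$ grid points in $\theta+[-ih,ih]^d$ is good.

If $N_i\le80/\omega^2$, the point $\theta$ alone suffices. Otherwise, Chernoff's bound shows that fewer than $\omega N_i/2$ points are good with probability at most $e^{-\omega N_i/8}$. Therefore

$$\mathbf P(E^c)\le\sum_{j>80/\omega^2}e^{-\omega j/8}\le(1+8/\omega)e^{-10/\omega}\le9e^{-10}.$$

On $\theta+[-h/4,h/4]^d$ we have $\Delta(x)=\|x-\theta\|^q$. For good $v\ne\theta$, we have $\Delta\le\|v-\theta\|^q$ on $v+[-h/4,h/4]^d$. Using the cell of $\theta$ if $s\le h$, and $i=\lfloor s/h\rfloor$ otherwise, we find that on $E$,

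$$\lambda\big(\Delta\le(\sqrt d\,s)^q\big)\ge\frac{\omega^2}{80}\Big(\frac s2\Big)^d\qquad\text{for }0<s\le r.\tag{4.7}$$

Now $A(\eta)=\{\Delta<\eta\int F\}$. Outside $[-4r,4r]^d$ we have $\Delta(x)\le2\|x\|^q$. Hence $\lambda(A(\eta))\ge c_2\eta^{d\alpha}$ for $\eta\ge C'\varepsilon$, with $C'$ large enough.

For $\eta\le C'\varepsilon$, (4.7) and the monotonicity of $A(\eta)$ give $\lambda(A(\eta))\ge c_3\omega^2\eta^{d\alpha}$. In this range $\log(1/\eta)\ge4\kappa\log n$ by (4.6), so

$$\omega^2\ge\exp\big(-4\kappa(\log n)^\gamma\big)\ge\exp\big(-(\log(1/\eta))^\gamma\big).$$

Thus (H2) holds for $l$ small, and $f\in\mathcal F_\gamma$ on $E$.

*Step 4: comparison of the mixtures.* Suppose that we observe a Poisson process with intensity $\mu F$, where $\mu=2n/I_0$. Let $P_\theta$ be its law after averaging over $\xi$. Let $P_\theta'$ be the law obtained when every $\xi_v$, $v\ne\theta$, is drawn from $\nu_0$ instead. Let $P_*$ correspond to the intensity $\mu(g+\sigma\sum_{v\in\mathcal G}\xi_v\varphi_v)$, with independent $\xi_v\sim\nu_0$. These laws are products over the cells and their complement, and they agree on the complement.

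On one cell, let $\mathbf E_0$ refer to the constant intensity $\mu$. The likelihood ratio of the intensity $\mu(1+\phi)$ is $\mathcal L_\phi=e^{-\mu\int\phi}\prod_X(1+\phi(X))$, and (4.1) gives

$$\mathbf E_0\,\mathcal L_\phi\mathcal L_{\phi'}=\exp\Big(\mu\int\phi\phi'\Big).$$

Put $b=\mu\sigma^2\int\varphi_v^2$. Then $b\le\mu\sigma^2h^d=2\kappa^2k/I_0\le k/e^2$. Expanding the exponential and using the equality of moments, we get for $0\le s\le\tau$,

$$\mathbf E_0\Big(\int\mathcal L_{\sigma\xi\varphi_v}\,(\nu_s-\nu_0)(\mathrm d\xi)\Big)^2=\sum_{j>k}\frac{b^j}{j!}\Big(\int\xi^j\,(\nu_s-\nu_0)(\mathrm d\xi)\Big)^2\le4\sum_{j>k}e^{-j}\le4e^{-k}.$$

The total variation distance on each cell is therefore at most $e^{-k/2}\le n^{-2}$. There are at most $n$ cells, so $\mathrm{TV}(P_\theta,P_\theta')\le1/n$.

The ratio $\mathrm dP_\theta'/\mathrm dP_*$ depends only on the cell of $\theta$. Under $P_*$ these ratios are thus independent, with mean one. The perturbation on the cell of $\theta$ lies between $0$ and $\sigma$, and $\nu_0(\{0\})\ge\omega$. Hence each ratio has second moment at most

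$$\omega^{-1}\exp(\mu\sigma^2h^d)\le n^{2\kappa+10\kappa^2/I_0}.$$

Since $\#\mathcal G_\pm\ge n^{\zeta/2}$, (4.6) shows that the averages of these ratios over $\mathcal G_+$ and over $\mathcal G_-$ both tend to $1$ in $L^2(P_*)$. Writing $P_\pm$ for the average of $P_\theta$ over $\mathcal G_\pm$, we conclude that $\mathrm{TV}(P_+,P_-)\to0$.

*Step 5: conclusion.* Draw $\theta$ uniformly from $\mathcal G_+\cup\mathcal G_-$, then $\xi$, then the process. With probability tending to one, the process has at least $n$ points. In that case, $n$ of them drawn at random without replacement form an independent sample from $f$. Apply any estimate $\tilde\theta_n$ to this sample, and return $0$ if there are too few points.

The sets $\mathcal G_+$ and $\mathcal G_-$ are at distance at least $2r$, so the event $\|\tilde\theta_n-\theta\|\ge r$ has probability at least $(1-\mathrm{TV}(P_+,P_-))/2$. Discarding $E^c$ and the event that there are too few points, we obtain, uniformly in $\tilde\theta_n$,

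$$\sup_{f\in\mathcal F_\gamma}\mathbf P\big(\|\tilde\theta_n-\theta\|\ge r\big)\ge\frac12-9e^{-10}-\mathrm o(1).$$

As $r\asymp\psi_n$, the theorem follows. ■

## A Appendix: on the assumptions of [1]

Theorem 2.2 of [1] uses a standard kernel and assumes, as $\varepsilon\to0$,

$$\operatorname{diam}A(\varepsilon)\asymp\varepsilon^\alpha,\qquad\liminf\frac{\lambda(A(\varepsilon))}{(\operatorname{diam}A(\varepsilon))^d}>0.$$

It requires the bias bound only along the sequence $h_n=((\log n)^2/n)^{1/(2\beta+d)}$.

**Proposition A.1** *A density satisfying these assumptions belongs to $\mathcal F_0$, with the same $\alpha$ and $\beta$, for suitable values of the other parameters.*

**Proof of Proposition A.1** Take $B=f(\theta)$. Conditions (H1) and (H2) with $\gamma=0$ are immediate, so only (H3) needs proof.

The sequence $h_n$ eventually decreases to zero, and $h_{n+1}/h_n=1-\mathrm O(1/n)$. Let $h_{n+1}\le h\le h_n$. Since $K$ is standard, $K_{h_n}\ge(h/h_n)^dK_h$. Both kernels integrate to one, so

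$$\int|K_{h_n}-K_h|\,\mathrm d\lambda\le2\big(1-(h/h_n)^d\big)=\mathrm O(1/n).$$

Consequently $\sup_V|K_h*f-f|\le ch_n^\beta+\mathrm O(B/n)=\mathrm O(h^\beta)$ as $h\to0$. For $h$ bounded away from zero, the bound $|K_h*f-f|\le B$ suffices. ■
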